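# A Short Proof of Minimaxity in Estimation of Scale Parameter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsukuma and Kubokawa found an explicit least favorable sequence of priors for the normal covariance matrix, and deduced that the best triangular-equivariant estimator is minimax. We give a short proof of their theorem in which no Bayes estimator appears. It rests on one change of variables in the average risk and one estimate for a product of triangular matrices. The loss is nonnegative and invariant, and is assumed to satisfy a truncation condition. This condition holds for the Stein, quadratic and precision losses. When the best equivariant risk is finite, it is also necessary for the Bayes risks to converge to that risk. Under the same condition, the proof covers elliptical models and order and determinant restrictions, and yields a least favorable sequence in which the autoregressive coefficients keep a fixed prior.

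*AMS 2020 subject classifications:* Primary 62C20; secondary 62C10, 62H12.

*Key words and phrases:* Bayes risk, covariance matrix, equivariance, Følner condition, least favorable prior, minimax estimation, restricted parameter space.

## 1 Introduction

An estimator with constant risk is minimax when no competitor can stay uniformly below that constant by a fixed margin. In an invariant problem this can be shown either by the Hunt-Stein theorem or by exhibiting priors whose Bayes risks approach the constant.

For a normal covariance matrix, the first route applies to the estimator of James and Stein (1961) because the lower triangular group is amenable. See Kiefer (1957) and Bondar and Milnes (1981). That route relies on a general existence theorem and does not display the priors.

The second route was completed by Tsukuma and Kubokawa (2015), hereafter TK, who truncated the Haar measure to carefully shaped sets. Following Girshick and Savage (1951), they transform the Bayes estimators by the group and pass to the limit in them. Their sets are controlled by an induction on the matrix entries. Maruyama and Strawderman (2021) simplified the argument for the Stein loss by using Gaussian priors. Their proof also goes through the Bayes estimators, and needs a separate lemma to identify the limit.

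Here we bound the average risk of an arbitrary estimator directly. It then remains to check that multiplication by a fixed triangular matrix hardly moves the coordinates introduced by TK, and this can be read off the formula for a matrix product. The proof uses no posterior distribution, modular function or induction, and does not use the form of the Wishart density.

The underlying ideas are classical. Interchanging the integrals and truncating the risk is the argument for a real location parameter in Blackwell and Girshick (1954) and Ferguson (1967, Section 4.5). Our condition on the supports of the priors is a form of Følner's (1955) condition, whose statistical role is reviewed by Bondar and Milnes (1981). The contribution of this paper is the resulting short proof for the covariance matrix, together with the wider class of priors that it covers.

Section 2 gives the general bound and the condition (A3) on the loss. TK leave the regularity of the loss implicit. We show that, when the best equivariant risk is finite, (A3) is exactly what the convergence of their Bayes risks requires. Section 3 proves their main theorem under (A3), for Wishart and elliptical models. The whole proof consists of Theorem 2.1 and Theorem 3.1, with Lemma 2.1 to verify (A3) for the usual losses. Section 4 treats restricted parameters, and Section 5 recovers the Gaussian sequence. The necessity of (A3), which the main proof does not use, is proved in the appendix.

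## 2 General Conditions for Minimaxity by a Change of Variables

We work in the following setting.

**(A1)** $\mathcal G$ is a second countable locally compact group with left invariant Haar measure $\gamma$. It acts continuously, by $(g,d)\mapsto g\cdot d$, on a separable metric space $\mathcal A$ of estimates.

**(A2)** The parameter $\theta$ and the observation $T$ belong to $\mathcal G$, and the distribution of $Z=\theta T$ does not depend on $\theta$. The loss of an estimate $\delta$ is $L(\theta\cdot\delta)$, where $L:\mathcal A\to[0,\infty]$ is a Borel function.

An equivariant estimator has the form $T\cdot d$ with $d\in\mathcal A$, and its risk is the constant $E[L(Z\cdot d)]$. For a Borel set $K\subset\mathcal G$, put

$$
R_0=\inf_{d\in\mathcal A}E[L(Z\cdot d)],\qquad R_K=\inf_{d\in\mathcal A}E[L(Z\cdot d)\,I(Z\in K)],\tag{2.1}
$$

where $I(\cdot)$ is the indicator function and $0\cdot\infty=0$. We write $\delta^{BE}$ for any equivariant estimator with risk $R_0$.

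For a Borel set $P$ with $0<\gamma(P)<\infty$, let $r(P,\delta)$ be the average risk of $\delta$ under the prior $I(\theta\in P)\gamma(\mathrm d\theta)/\gamma(P)$. The Bayes risk is $r(P)=\inf_\delta r(P,\delta)$, and clearly $r(P)\le R_0$. We call a sequence of priors *least favorable* if its Bayes risks converge to $R_0$.

We impose one condition on the loss and one on a sequence of such sets $P_k$.

**(A3)** $\sup\{R_K:K\text{ compact}\}=R_0$.

**(A4)** For each compact $K$ and each $\varepsilon>0$, and for all large $k$, there is a Borel set $Q$ with $KQ\subset P_k$ and $\gamma(Q)\ge(1-\varepsilon)\gamma(P_k)$.

**Theorem 2.1** *Under (A1)–(A4), $r(P_k)\to R_0$. Hence $\delta^{BE}$ is minimax on every parameter set that contains $P_k$ for all large $k$.*

**Proof.** Any estimator can be written as $\delta(t)=t\cdot d(t^{-1})$, by taking $d(h)=h\cdot\delta(h^{-1})$. Since $T=\theta^{-1}Z$, its loss is $L(Z\cdot d(Z^{-1}\theta))$. Integrate over $\theta$ with $Z$ fixed and substitute $\theta=Zh$. Left invariance and Tonelli's theorem give

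$$
\gamma(P)\,r(P,\delta)=\int_{\mathcal G}E\big[L(Z\cdot d(h))\,I(Zh\in P)\big]\,\gamma(\mathrm dh).\tag{2.2}
$$

If $KQ\subset P$ and $h\in Q$, then $I(Zh\in P)\ge I(Z\in K)$, so the integrand is at least $R_K$. Therefore

$$
r(P)\ge\frac{\gamma(Q)}{\gamma(P)}\,R_K\qquad\text{whenever }KQ\subset P.\tag{2.3}
$$

By (A4), $\liminf_k r(P_k)\ge R_K$ for every compact $K$, and (A3) gives $r(P_k)\to R_0$. Finally, the maximum risk of any estimator over a set containing $P_k$ is at least $r(P_k)$. ∎

Randomized estimators are covered by conditioning on the randomization. The next lemma verifies (A3) under a standard assumption on the loss (compare Marchand and Strawderman (2012, Proposition 1)).

**Lemma 2.1** *Assume (A1) and (A2), and suppose that $\{d\in\mathcal A:L(d)\le b\}$ is compact for every $b<\sup L$. Then $\delta^{BE}$ exists, and $R_{K_s}\to R_0$ for any Borel sets $K_s$ increasing to $\mathcal G$. In particular, (A3) holds.*

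**Proof.** Choose $d_s$ with $E[L(Z\cdot d_s)I(Z\in K_s)]\le R_{K_s}+1/s$. If $(d_s)$ has a convergent subsequence, pass to it and call the limit $d$. Otherwise let $d$ be arbitrary. In that case $z\cdot d_s$ eventually leaves every compact set, so $L(z\cdot d_s)\to\sup L$ for each $z$. Since $L$ is lower semicontinuous, in both cases $\liminf_sL(z\cdot d_s)\ge L(z\cdot d)$ for all $z$. Fatou's lemma yields

$$
R_0\le E[L(Z\cdot d)]\le\lim_sR_{K_s}\le R_0 .\qquad ∎
$$

For finite $R_0$ and relatively compact supports, nothing is lost by assuming (A3).

**Proposition 2.1** *Assume (A1), (A2) and (A4). If $R_0<\infty$ and each $P_k$ is relatively compact, then $r(P_k)\to\sup\{R_K:K\text{ compact}\}$. Thus the sequence is least favorable if and only if (A3) holds.*

The proof is given in the appendix.

The general theorem of TK also allows an ancillary statistic. Suppose that $(T,U)$ is observed and that the joint distribution of $(\theta T,U)$ does not depend on $\theta$. Define $R_0(u)$ and $R_K(u)$ by (2.1), conditionally on $U=u$, and let $\delta^{BE}=T\cdot d(U)$ have conditional risk $R_0(U)$.

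**Corollary 2.1** *In this model, suppose that for each $\varepsilon>0$ there are Borel sets $K_k$ and $Q_k$ such that $K_kQ_k\subset P_k$ and $\gamma(Q_k)\ge(1-\varepsilon)\gamma(P_k)$ for large $k$, and such that $R_{K_k}(U)\to R_0(U)$ almost surely. Then $r(P_k)\to E[R_0(U)]$, and $\delta^{BE}$ is minimax on every parameter set containing the $P_k$.*

**Proof.** Let $\delta_k$ be any estimators. By (2.3), the conditional average risk of $\delta_k$ given $U$ is at least $(1-\varepsilon)R_{K_k}(U)$ for large $k$. Fatou's lemma gives $\liminf_kr(P_k,\delta_k)\ge(1-\varepsilon)E[R_0(U)]$. Take $\delta_k$ within $1/k$ of the Bayes risk and let $\varepsilon\to0$. ∎

Conditions (A6-3′) and (A6-2′) of TK supply the inclusion and the volume bound, with $K_k$ their set $P_k^*$ and $Q_k$ the preimage of their shrunken box. Their unprimed conditions are the same after inversion in the group. The hypothesis $R_{K_k}(U)\to R_0(U)$ replaces the convergence of Bayes estimators asserted in their proof. It holds for the losses of Lemma 2.1 whenever the $K_k$ increase to $\mathcal G$.

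## 3 Least Favorable Sequences of Prior Distributions for the Covariance Matrix

### 3.1 Normal covariance and precision matrices

Let $V\sim\mathcal W_p(n,\Sigma)$ with $n\ge p$, and let $\mathcal T^+$ be the group of $p\times p$ lower triangular matrices with positive diagonal. Write $V=TT^t$ and $\Sigma^{-1}=\Theta^t\Theta$ with $T,\Theta\in\mathcal T^+$. Then $Z=\Theta T$ is the Cholesky factor of $\Theta V\Theta^t\sim\mathcal W_p(n,I_p)$, so its distribution does not depend on $\Theta$.

Let $\mathcal A$ be the cone of nonnegative definite matrices, or that of positive definite matrices, with the action $A\cdot d=AdA^t$. The loss is $L(\Theta\delta\Theta^t)$. The map $\Theta\mapsto A\Theta$ has Jacobian $\prod_ia_{ii}^i$, so $\gamma(\mathrm d\Theta)=\prod_i\theta_{ii}^{-i}\,\mathrm d\Theta$ is left invariant. Thus (A1) and (A2) hold.

Fix real constants $c_{ij}$ for $i>j$, and put $c_{jj}=0$. For $k\ge2$, define a homeomorphism $\Theta=\psi_k(\xi)$ from $\mathbb R^{p(p+1)/2}$ onto $\mathcal T^+$ by

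$$
\theta_{ii}=k^{\xi_{ii}},\qquad\theta_{ij}=k^{\xi_{ii}+c_{ij}}\,\xi_{ij}\quad(i>j).\tag{3.1}
$$

These are the coordinates of TK. The Jacobian is a constant multiple of $\prod_i\theta_{ii}^i$, so $\gamma$ becomes a constant multiple of Lebesgue measure in $\xi$. For a nonempty bounded open set $B$, let $P_k=\psi_k(B)$. The prior on $P_k$ is then

$$
\Theta=\psi_k(\xi),\qquad\xi\text{ uniformly distributed on }B.\tag{3.2}
$$

We require that the exponents in (3.1) increase down each column:

$$
\xi_{mm}+c_{mj}<\xi_{ii}+c_{ij}\qquad(\xi\in B,\ \ j\le m<i).\tag{3.3}
$$

The sequence of TK is the case $B=(-1,1)^{p(p+1)/2}$ and $c_{ij}=3(i-j)-1$ for $i>j$. It satisfies (3.3), because $\xi_{mm}-\xi_{ii}<2\le c_{ij}-c_{mj}$.

**Theorem 3.1** *Let the loss satisfy (A3). Every sequence (3.2) satisfying (3.3), and in particular the sequence of TK, is least favorable. Consequently, $\delta^{BE}$ is minimax.*

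**Proof.** We check (A4). Fix compact sets $K\subset\mathcal T^+$ and $C\subset B$. For $A\in K$ and $\Theta=\psi_k(\xi)$ with $\xi\in C$, let $\xi'=\psi_k^{-1}(A\Theta)$. Since $(A\Theta)_{ij}=a_{ii}\theta_{ij}+\sum_{m=j}^{i-1}a_{im}\theta_{mj}$, we have

$$
\xi'_{ii}-\xi_{ii}=\frac{\log a_{ii}}{\log k},\qquad
\xi'_{ij}-\xi_{ij}=\sum_{m=j}^{i-1}\frac{a_{im}}{a_{ii}}\,\frac{\theta_{mj}}{k^{\xi_{ii}+c_{ij}}}\quad(i>j).\tag{3.4}
$$

Here $\log a_{ii}$ and $a_{im}/a_{ii}$ are bounded on $K$, and $\theta_{mj}=O(k^{\xi_{mm}+c_{mj}})$ uniformly on $C$. The strict inequalities (3.3) hold with a uniform gap on the compact set $C$. Hence $\xi'-\xi\to0$ uniformly in $A\in K$ and $\xi\in C$.

As $C$ has positive distance from the complement of $B$, it follows that $K\psi_k(C)\subset P_k$ for all large $k$. Moreover $\gamma(\psi_k(C))/\gamma(P_k)=\operatorname{vol}(C)/\operatorname{vol}(B)$, which is as close to one as we wish for a suitable $C$. So (A4) holds, and Theorem 2.1 applies. ∎

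The three losses considered by TK are

$$
L_S=\sum_i(x_i-\log x_i-1),\qquad L_Q=\sum_i(x_i-1)^2,\qquad L_P=\sum_i(x_i^{-1}+\log x_i-1),
$$

where the $x_i$ are the eigenvalues of $\Theta\delta\Theta^t$. We take $\mathcal A$ to be the nonnegative definite cone and set $L_S=L_P=\infty$ at singular matrices. All three losses have compact sublevel sets. By Lemma 2.1, their best equivariant estimators exist and Theorem 3.1 applies to them.

For the Stein loss $L_S$, the risk of $TdT^t$ is $\operatorname{tr}(dE[Z^tZ])-\log|d|$ plus a constant. The Bartlett decomposition gives $E[Z^tZ]=\operatorname{diag}(n+p-2i+1)$. The minimax estimator obtained is therefore that of James and Stein,

$$
\delta^{BE}=T\operatorname{diag}\big\{(n+p-2i+1)^{-1}\big\}\,T^t.
$$

**Remark 3.1** The sets $P_k$ are relatively compact. By Proposition 2.1, if $R_0<\infty$, Theorem 3.1 covers every nonnegative Borel loss for which the Bayes risks of the TK sequence converge to $R_0$.

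Minimaxity itself can fail without a condition on the loss, as the following variant of an example of Blackwell and Girshick (1954) shows. Take $p=1$, $\mathcal A=[0,\infty)$, $L(x)=x^{-n/2}$ for $x>0$, and $L(0)=1$. Every estimator $dV$ with $d>0$ has infinite risk, so $\delta^{BE}=0$ and $R_0=1$. But the risk of $M(1+V)^2$ is at most

$$
\frac{M^{-n/2}}{2^{n/2}\Gamma(n/2)}\int_0^\infty v^{n/2-1}(1+v)^{-n}\,\mathrm dv
$$

for every $\Sigma$, and this is less than one for large $M$.

### 3.2 Elliptical distributions

Suppose now that $T$ has density $|\Theta T|^n\phi(\Theta T(\Theta T)^t)$ with respect to $\gamma$, as it does for the matrix-variate $F$ distribution. By left invariance, $Z=\Theta T$ has density $|Z|^n\phi(ZZ^t)$, which is free of $\Theta$.

**Theorem 3.2** *In this model, and in any model on $\mathcal T^+$ in which the distribution of $\Theta T$ is free of $\Theta$, the conclusions of Theorem 3.1 hold for every loss satisfying (A3).*

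**Proof.** The verification of (A4) did not involve the distribution of $Z$. ∎

Lemma 2.1 also holds for every distribution of $Z$, so $L_S$, $L_Q$ and $L_P$ are again covered.

## 4 Estimation under Restrictions on the Cholesky Factor

Write $\Sigma^{-1}=\Gamma^t\Lambda^{-1}\Gamma$, where $\Gamma$ is unit lower triangular and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Then $\lambda_i=\theta_{ii}^{-2}$ and $\Gamma_{ij}=\theta_{ij}/\theta_{ii}$. These are the innovation variances and, up to sign, the autoregressive coefficients of Pourahmadi (1999).

If all $c_{ij}=0$, condition (3.3) says only that $\xi_{11}<\dots<\xi_{pp}$. So the prior of $\Gamma$ does not have to spread out. Let $O$ be any nonempty bounded open subset of the space of unit lower triangular matrices, and consider the priors

$$
\Gamma\text{ uniform on }O,\qquad\lambda_i=k^{-2\xi_{ii}},\qquad\xi_{ii}\text{ uniform on }(i,i+1),\tag{4.1}
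$$

with $\Gamma,\xi_{11},\dots,\xi_{pp}$ independent. The related regime of infinitely dispersed eigenvalues was used by Takemura and Sheena (2005) to study tail minimaxity.

**Theorem 4.1** *In any model of Theorem 3.2, let the loss satisfy (A3), and let $b>0$. The sequence (4.1) is least favorable, and $\delta^{BE}$ is minimax on every parameter set containing*

$$
\{\Sigma:\ \lambda_1\ge\dots\ge\lambda_p,\ \ |\Sigma|\le b,\ \ \Gamma\in O\}.\tag{4.2}
$$

**Proof.** The priors (4.1) have the form (3.2) with $c_{ij}=0$, and they satisfy (3.3). On $P_k$, the $\lambda_i$ decrease in $i$, $\Gamma\in O$, and $|\Sigma|=\prod_i\lambda_i\le k^{-2}$. So $P_k$ lies in (4.2) for large $k$, and Theorem 2.1 applies. ∎

This contains the minimaxity statements of TK for the order restriction and for the determinant restriction. As in their paper, the estimates themselves are not required to obey the restriction. Marchand and Strawderman (2012) give another general method for restricted problems, which starts from minimaxity in the unrestricted problem.

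## 5 Concluding Remarks

The main theorem has been reduced to the identity (2.2) and the product formula (3.4). Left multiplication rescales the rows of $\Theta$ and adds to each row a combination of earlier rows. The logarithmic scale absorbs the rescaling, and (3.3) makes the added rows negligible.

The same argument handles the Gaussian sequence of Maruyama and Strawderman (2021), in which $\xi$ is standard normal and

$$
\theta_{ii}=e^{k\xi_{ii}},\qquad\theta_{ij}=k^{(i-j)k}\theta_{ii}\xi_{ij}\quad(i>j).
$$

Again $\gamma$ is a multiple of Lebesgue measure in $\xi$. The terms corresponding to (3.4) are $(\log a_{ii})/k$ and $O(e^{k(\xi_{mm}-\xi_{ii})}k^{-(i-m)k})$, and they vanish uniformly on bounded sets of $\xi$. Hence (A4) holds when $\xi$ is uniform on any centered ball. The standard normal distribution is a mixture of these uniform distributions. Under (A3), Fatou's lemma applied to the mixture shows that the average risks of any estimators $\delta_k$ have limit inferior at least $R_0$. Their sequence is thus least favorable for every loss satisfying (A3).

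## References

Result and condition numbers quoted from TK refer to the 2012 discussion paper.

[1] Blackwell, D. and Girshick, M.A. (1954). *Theory of Games and Statistical Decisions*, Wiley, New York.

[2] Bondar, J.V. and Milnes, P. (1981). Amenability: A survey for statistical applications of Hunt-Stein and related conditions on groups, *Z. Wahrsch. verw. Gebiete*, **57**, 103–128.

[3] Ferguson, T.S. (1967). *Mathematical Statistics: A Decision Theoretic Approach*, Academic Press, New York.

[4] Følner, E. (1955). On groups with full Banach mean value, *Math. Scand.*, **3**, 243–254.

[5] Girshick, M.A. and Savage, L.J. (1951). Bayes and minimax estimates for quadratic loss functions, in *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 53–73.

[6] James, W. and Stein, C. (1961). Estimation with quadratic loss, in *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, **1**, 361–379.

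[7] Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes, *Ann. Math. Statist.*, **28**, 573–601.

[8] Marchand, É. and Strawderman, W.E. (2012). A unified minimax result for restricted parameter spaces, *Bernoulli*, **18**, 635–643.

[9] Maruyama, Y. and Strawderman, W.E. (2021). A Gaussian sequence approach for proving minimaxity: A review, *J. Statist. Plann. Inference*, **211**, 256–270. arXiv:1810.02088.

[10] Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: Unconstrained parameterisation, *Biometrika*, **86**, 677–690.

[11] Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix, *J. Multivariate Anal.*, **94**, 271–299.

[12] Tsukuma, H. and Kubokawa, T. (2015). Minimaxity in estimation of restricted and non-restricted scale parameter matrices, *Ann. Inst. Statist. Math.*, **67**, 261–285. Discussion Paper CIRJE-F-858, University of Tokyo, 2012.

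## A Appendix

### A.1 Proof of Proposition 2.1

Put $R_*=\sup\{R_K:K\text{ compact}\}$. The proof of Theorem 2.1 gives $\liminf_kr(P_k)\ge R_*$ without using (A3).

For the upper bound, let $K_k$ be the closure of $P_kP_k^{-1}$, which is compact. Choose $d_0$ and $d_k$ such that

$$
E[L(Z\cdot d_0)]<\infty,\qquad E[L(Z\cdot d_k)I(Z\in K_k)]\le R_*+1/k.
$$

Apply (2.2) with $d(h)=d_k$ for $h\in P_k$ and $d(h)=d_0$ otherwise. If $h\in P_k$ and $Zh\in P_k$, then $Z\in K_k$. Therefore

$$
r(P_k)\le R_*+\frac1k+E[L(Z\cdot d_0)\,w_k(Z)],\qquad w_k(z)=\frac{\gamma(z^{-1}P_k\setminus P_k)}{\gamma(P_k)}.
$$

Since $\gamma(z^{-1}P_k)=\gamma(P_k)$, we have $0\le w_k\le1$. Condition (A4), with $K$ consisting of $z$ and the identity, provides a subset of $P_k\cap z^{-1}P_k$ of measure at least $(1-\varepsilon)\gamma(P_k)$ for large $k$. Hence $w_k(z)\to0$ for every $z$. Dominated convergence gives $\limsup_kr(P_k)\le R_*$. ∎
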